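\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\Ds}{D^*_\infty}

\begin{document}

\title{The Limits of Surrogate Methods for\\ Star Discrepancy Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subset selection seeks the $m$ points of smallest discrepancy in a population of $N$ points in the $d$-dimensional cube. Bayesian optimization has been proposed as a way to find them with few evaluations of the objective. We show how far this approach can go for the $L_\infty$ star discrepancy when the dimension is part of the input. The problem, previously known to be NP--hard, is $\Sigma_2^p$--complete. For each fixed rational $\alpha\in(0,1]$ and $d=\Theta(m^\alpha)$, it remains $\Sigma_2^p$--hard with an additive gap of order $\sqrt{d/m}$. Hence, unless the polynomial hierarchy collapses, no efficiently computable surrogate guarantees an error of smaller order with polynomially many exact evaluations, even if every acquisition function is maximized exactly. A randomized algorithm with an NP oracle attains this order. We also give an unconditional example, in dimension polynomial in $N$, on which deep embedding kernels with a radial base kernel need exponentially many evaluations to come within any fixed factor below two of the optimum.
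\end{abstract}

\section{Introduction}

Quasi--Monte Carlo methods estimate an integral by averaging over a finite design, and their worst-case error is controlled by how evenly the design fills the domain. The standard measure of evenness compares the design with the Lebesgue measure $\lambda$ on the sets $[0,\boldsymbol x)$, $\boldsymbol x\in[0,1]^d$, which we simply call \emph{boxes}.

\begin{definition}[$L_\infty$ Star Discrepancy]
For a set $P_m\subset[0,1)^d$ of $m$ points,
\[
\Ds(P_m):=\sup_{B\text{ a box}}\left|\frac{\#(P_m\cap B)}{m}-\lambda(B)\right|.
\]
\end{definition}

Designs with $\Ds=O(\sqrt{d/m})$ exist for all $d$ and $m$ \cite{HNWW}. Searching for good designs is harder, in part because a single evaluation of $\Ds$ is NP--hard when $d$ is part of the input \cite{GSW}. This cost makes it attractive to let a cheap model of the objective guide the search.

\subsection{The Subset Selection Problem}

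Cl\'ement, Doerr and Paquete \cite{CDP22} proposed to look for a design inside a given population.

\begin{center}
\begin{minipage}{0.8\linewidth}\itshape
The input is a set $P_N=\{\mathbf X_i\}_{i=1}^N\subset[0,1)^d$ with rational coordinates and an integer $m\le N$. The task is to find a subset attaining
\[
\OPT:=\min_{P_m\subset P_N,\ |P_m|=m}\Ds(P_m).
\]
\end{minipage}
\end{center}

They proved that deciding $\OPT\le\tau$ is NP--hard, by a reduction with $d=N$ and an exponentially small gap, and they pointed out that membership in NP was not known \cite[Section 3.1]{CDP22}. They also gave a mixed integer linear program (MILP) for low dimensions. Swap heuristics followed, first for $\Ds$ \cite{CDP24} and then for kernel discrepancies \cite{CCDK}.

Kirk \cite{Kirk} showed that the kernel version is NP--hard when the kernel is part of the input; see \cite[Appendix A.2]{JKPV} for an earlier result of this kind with an empirical target. He then applied Bayesian optimization (BO) with the deep embedding kernels of \cite{BGK}, and measured its cost by the \emph{number of discrepancy evaluations}. His planar experiments suggest that this method, called BO-DE, is particularly useful for $\Ds$.

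NP--hardness does not limit this number. Evaluating $\Ds$ is itself NP--hard, and so in general is maximizing an acquisition function over subsets. The known results therefore leave open whether a better surrogate, with exact acquisition maximization, could find an optimal subset in polynomially many evaluations.

\subsection{Our Contribution}

We rule this out, unless the polynomial hierarchy collapses. In Section~\ref{sec:hard} we prove that subset selection is complete for $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. It stays hard with an additive gap of order $\sqrt{d/m}$ whenever $d=\Theta(m^\alpha)$ for a fixed rational $\alpha\in(0,1]$. In Section~\ref{sec:oracle} we deduce the lower bound for surrogate methods, and we show that $\sqrt{d/m}$ is the exact order of the error attainable with an NP oracle in this range. Section~\ref{sec:example} gives a high-dimensional example on which BO-DE needs exponentially many evaluations, with no complexity assumption.

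The closest results outside subset selection concern combinatorial discrepancy. Charikar, Newman and Nikolov \cite{CNN} proved an NP--hardness gap that matches the general upper bound, and Manurangsi \cite{Man} proved that the linear discrepancy of a matrix is $\Pi_2^p$--hard to approximate within a constant factor. In both works the reduction chooses the family of tests freely. Here it must control every box and its volume, with a dimension that may be a small power of the number of points.

\section{Star Discrepancy Subset Selection is $\Sigma_2^p$--Hard}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Deciding whether $\OPT\le\tau$, for inputs $P_N$, $m$ and rational $\tau$, is $\Sigma_2^p$--complete. Moreover, fix a rational $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that it is $\Sigma_2^p$--hard to distinguish
\[
\OPT\le\tfrac12\qquad\text{from}\qquad\OPT\ge\tfrac12+c\sqrt{d/m}
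\]
on instances with $d=\Theta(m^\alpha)$.
\item[(ii)] For every $\gamma>0$ there is $c>0$ such that distinguishing $\OPT\le\tau$ from $\OPT\ge\tau+c\sqrt{d/m}$ is $\Sigma_2^p$--hard under randomized reductions, on instances with $\tau\le\gamma$ and $d=\Theta(m^\alpha)$. The reduction errs only on yes-instances, and with probability at most $1/3$.
\end{enumerate}
The constants depend only on $\alpha$ in (i), and only on $\alpha$ and $\gamma$ in (ii).
\end{theorem}

The proof has three steps. A gap of $\sqrt{d/m}$ corresponds to $\sqrt{dm}$ points, so we store each truth value in a large block of points, and we first build a test that detects partly selected blocks. We then use the test to prove hardness of a covering problem. Finally, we realize the covering problem by points in the cube. We write $[s]=\{1,\dots,s\}$, $\|f\|_1=\sum_u|f(u)|$, and $\bar f$ for the mean of $f$.

\subsection{An All-or-Nothing Test}

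There are absolute constants $\Delta\in\mathbb N$ and $\beta\in(0,1]$ with the following property. For every even $s$, one can construct in polynomial time perfect matchings $\mathcal M_1,\dots,\mathcal M_\Delta$ of $[s]$ such that
\begin{equation}\label{eq:exp}
\frac1\Delta\sum_{\mu=1}^\Delta\ \sum_{\{u,v\}\in\mathcal M_\mu}|f(u)-f(v)|\ \ge\ \beta\|f-\bar f\|_1
\qquad\text{for all } f:[s]\to\mathbb R .
\end{equation}
Indeed, there are polynomial-time constructible graphs on $[s]$ of bounded degree in which at least $\beta_0\min(|X|,s-|X|)$ edges leave each set $X$, for an absolute $\beta_0>0$ \cite[Lemma 2.1]{Dinur}. Integrating over the level sets of $f$ shows that the sum of $|f(u)-f(v)|$ over the edges is at least $\beta_0\|f-\operatorname{median}(f)\|_1\ge\frac{\beta_0}2\|f-\bar f\|_1$. Now discard loops, split the edges greedily into boundedly many matchings, and extend each to a perfect matching of $[s]$.

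A \emph{transversal} is a set $A\subset[s]$ that contains exactly one endpoint of each edge of some $\mathcal M_\mu$. A product of $r$ transversals contains exactly a $2^{-r}$ fraction of the grid $[s]^r$. The next lemma finds such a product that contains noticeably less of any set far from both the empty set and the grid. It adapts to expanders an averaging argument of Littlewood \cite{Lit} and of Erd\H os and Spencer \cite{ES}.

\begin{lemma}\label{lem:test}
Let $Z\subset[s]^r$ have density $\rho=|Z|/s^r$, and put $c_r=(\beta/4)^r/r$. There are transversals $A_1,\dots,A_r$ with
\[
|Z\cap(A_1\times\dots\times A_r)|\ \le\ 2^{-r}|Z|-c_r\min(\rho,1-\rho)\,s^{(r+1)/2}.
\]
\end{lemma}

\begin{proof}
For $f:[s]\to\mathbb R$ write $f(A)=\sum_{u\in A}f(u)$. If $A$ is a transversal of $\mathcal M_\mu$, then
\[
f(A)=\frac s2\bar f+X,\qquad X=\frac12\sum_{\{u,v\}\in\mathcal M_\mu}\pm\bigl(f(u)-f(v)\bigr),
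\]
where the signs record the chosen endpoints. By \eqref{eq:exp}, the best choice of $\mu$ and of the signs gives
\begin{equation}\label{eq:best}
\min_A f(A)\le\frac s2\bar f-\frac\beta2\|f-\bar f\|_1 .
\end{equation}
Next choose $\mu$ and the signs uniformly at random. Khintchine's inequality $\mathbb E|\sum\pm a_e|\ge(\frac12\sum a_e^2)^{1/2}$ \cite{Sz}, the Cauchy--Schwarz inequality and \eqref{eq:exp} give $\mathbb E|X|\ge\beta\|f-\bar f\|_1/(2\sqrt s)$. Since $X$ is symmetric and $\|f\|_1\le s|\bar f|+\|f-\bar f\|_1$,
\begin{equation}\label{eq:random}
\mathbb E|f(A)|\ge\max\Bigl(\frac s2|\bar f|,\ \mathbb E|X|\Bigr)\ge\frac{\beta}{4\sqrt s}\|f\|_1 .
\end{equation}

Let $z$ be the indicator of $Z$, and let $\Pi_j$ average over the $j$th coordinate. Each $\Pi_j$ is a contraction for $\|\cdot\|_1$, and $z-\rho=\sum_j\Pi_1\cdots\Pi_{j-1}(z-\Pi_jz)$. Hence for some $j$, say $j=r$,
\[
\|z-\Pi_rz\|_1\ge 2\rho(1-\rho)s^r/r\ge\min(\rho,1-\rho)s^r/r .
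\]
Take independent random transversals $A_1,\dots,A_{r-1}$ and set $f(u)=\sum_{\boldsymbol u'\in A_1\times\dots\times A_{r-1}}z(\boldsymbol u',u)$. Then $\mathbb E[\frac s2\bar f]=2^{-r}|Z|$. Also, $f(u)-\bar f$ is the same sum with $z-\Pi_rz$ in place of $z$. Applying \eqref{eq:random} in each of the first $r-1$ coordinates gives
\[
\mathbb E\|f-\bar f\|_1\ge\Bigl(\frac{\beta}{4\sqrt s}\Bigr)^{r-1}\|z-\Pi_rz\|_1 .
\]
Choose $A_r$ by \eqref{eq:best}. The claimed bound then holds in expectation, and so it holds for some outcome.
\end{proof}

\subsection{A Covering Problem}

Consider finitely many variables $v$ with finite alphabets $\Omega_v$. A \emph{cell} is a set of assignments of the form $C=\prod_vC_v$ with $C_v\subset\Omega_v$. It \emph{involves} $v$ if $C_v\ne\Omega_v$, and its \emph{width} is the number of variables it involves. Families of cells may contain repetitions, and $\cov(\mathcal G,\omega)$ is the number of cells of $\mathcal G$ that contain the assignment $\omega$.

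\begin{definition}[Covering Instance]
A covering instance consists of a family $\mathcal F$ of \emph{fixed} cells, a family $\mathcal C$ of \emph{optional} cells, and integers $1\le k\le|\mathcal C|$ and $0\le a\le 3k/4$. Every variable must be involved in some cell. The value of the instance is
\[
\val:=\max_{\mathcal S\subset\mathcal C,\ |\mathcal S|=k}\ \min_\omega\ \cov(\mathcal F\cup\mathcal S,\omega).
\]
\end{definition}

Deciding $\val\ge a$ is a counting relative of the DNF minimization problems studied by Umans \cite{Umans}. We need a specific gap, and we start from the following theorem of Haviv, Regev and Ta-Shma \cite{HRT}. There are constants $b_0\in\mathbb N$ and $\varepsilon_0\in(0,1)$ such that, given a 3-CNF formula $\psi(x,w)$ with $K$ clauses in which each variable occurs at most $b_0$ times, it is $\Sigma_2^p$--hard to distinguish two cases:
\begin{itemize}
\item[(Y)] there is $x^*$ such that $(x^*,w)$ violates at least $\varepsilon_0K$ clauses for every $w$;
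\item[(N)] for every $x$ there is $w$ such that $(x,w)$ satisfies all clauses.
\end{itemize}
Delete the unused variables, and then add unused $x$-variables until $x$ has length $n=6K$. At least half of the $x$-variables are unused, so in case (Y) we may assume that $x^*$ has exactly $n/2$ ones. Let $\viol(x,w)$ be the number of violated clauses. Flipping one variable changes it by at most $b_0$, so in case (Y)
\begin{equation}\label{eq:ell}
\viol(x,w)+\|x-x^*\|_1\ge\ell:=\lceil\varepsilon_0K/b_0\rceil\qquad\text{for all }x,w .
\end{equation}

\begin{lemma}\label{lem:cover}
Fix $t\ge1$ and put $r=2t+1$. From $\psi$ and an even $s\ge2$ one can construct, in time polynomial in $n$ and $s$, a covering instance with $O(ns^r)$ cells of width at most $r+1$ and with $\sum_v|\Omega_v|=\Theta(ns)$, such that
\[
\text{\rm(Y)}\ \Longrightarrow\ \val\ge a,\qquad\qquad
\text{\rm(N)}\ \Longrightarrow\ \val\le a-g,
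\]
where $g:=c_r\ell s^{t+1}/2=\Theta(ns^{t+1})$. The constants depend only on $t$.
\end{lemma}

\begin{proof}
Set
\[
G=s^r,\quad L=s^{t+1},\quad k=\frac{nG}2,\quad a_1=2^{-r}k,\quad a_2=\frac L2\Bigl(\frac n2+\ell\Bigr),\quad a=a_1+a_2 .
\]
These are integers, and $a\le k/8+k/2\le 3k/4$.

The variables are those of $\psi$, a variable $\mathsf{mode}\in\{\mathsf{test},\mathsf{read}\}$, and the following for each $i\in[n]$ and $j\in[r]$. There are $s$ Boolean variables, which we view as the indicator of a set $A_{ij}\subset[s]$, and there is one variable $R_{ij}$ whose value is a \emph{rule}. A rule is a family of subsets of $[s]$, each of which $A_{ij}$ is supposed to meet. The possible rules are the matchings $\mathcal M_\mu$, the \emph{point rules} $\{\{u\}\}$ for $u\in[s]$, and the \emph{full rule} $\{\{1\},\dots,\{s\}\}$. In mode $\mathsf{test}$, the \emph{legal} values of $R_{ij}$ are the matchings. In mode $\mathsf{read}$, they are the point rules if $j\le t$ and the full rule if $j>t$.

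The optional cells are
\[
C_{i,\boldsymbol u}=\{x_i=0,\ u_1\in A_{i1},\dots,u_r\in A_{ir}\},\qquad i\in[n],\ \boldsymbol u\in[s]^r .
\]
The fixed cells are:
\begin{itemize}
\item[(F1)] $a_2$ copies of $\{\mathsf{mode}=\mathsf{test}\}$ and $a_1$ copies of $\{\mathsf{mode}=\mathsf{read}\}$;
\item[(F2)] $L/2$ copies of $\{\mathsf{mode}=\mathsf{read},\ x_i=1\}$ for each $i$, and $L/2$ copies of $\{\mathsf{mode}=\mathsf{read}$, the clause is violated$\}$ for each clause;
\item[(F3)] $G$ copies of $\{\mathsf{mode}=\mathsf{test},\ x_i=1\}$ for each $i$, and $G$ copies of $\{\mathsf{mode}=\sigma$, $R_{ij}$ is illegal in mode $\sigma\}$ for each $i,j$ and each mode $\sigma$;
\item[(F4)] $s^{r-1}$ copies of $\{R_{ij}=R,\ A_{ij}\cap e=\emptyset\}$ for each $i,j$, each rule $R$ and each $e\in R$.
\end{itemize}
The rules have $O(s)$ members in total, each of size at most two. The bounds on the number of cells, their width and the alphabets follow. We will twice use the identity
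\begin{equation}\label{eq:id}
\xi+2(1-\xi)\rho=\rho+|\xi-\rho|\qquad(\xi\in\{0,1\},\ \rho\in[0,1]).
\end{equation}

\emph{Case (Y).} Let $\mathcal S$ consist of the $k$ cells $C_{i,\boldsymbol u}$ with $x_i^*=1$. Any assignment can be repaired by the following moves.
\begin{itemize}
\item If $\mathsf{mode}=\mathsf{test}$ and $x_i=1$, set $x_i=0$.
\item If $R_{ij}$ is illegal, make it legal and set $A_{ij}=[s]$.
\item If $A_{ij}$ misses some $e\in R_{ij}$, add one element of $e$ to it.
\end{itemize}
Each of the first two moves leaves at least $G$ fixed cells and enters at most $G$ optional cells. The third leaves at least $s^{r-1}$ fixed cells and enters at most $s^{r-1}$ optional cells. No move enters a new fixed cell. Thus the repair terminates without increasing the coverage, and it suffices to consider assignments in no cell of type (F3) or (F4).

In mode $\mathsf{test}$, such an assignment has $x=0$ and $|A_{ij}|\ge s/2$ for all $i,j$. Its coverage is at least $a_2+\frac n2(s/2)^r=a$. In mode $\mathsf{read}$, each product $A_{i1}\times\dots\times A_{ir}$ has at least $L$ elements. By \eqref{eq:id} and \eqref{eq:ell}, the coverage is at least
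\[
a_1+\frac L2\Bigl(\viol(x,w)+\sum_i\bigl(x_i+2(1-x_i)x_i^*\bigr)\Bigr)
=a_1+\frac L2\Bigl(\viol(x,w)+\frac n2+\|x-x^*\|_1\Bigr)\ge a .
\]

\emph{Case (N).} Let $\mathcal S$ be any $k$ optional cells, and let $\rho_i$ be the density of $Z_i=\{\boldsymbol u:C_{i,\boldsymbol u}\in\mathcal S\}$. Then $\sum_i\rho_i=n/2$. Put $\theta=\sum_i\min(\rho_i,1-\rho_i)$. In each of the two subcases below, we give an assignment that lies in no cell of type (F3) or (F4).

Suppose $\theta\ge\ell/2$. Take mode $\mathsf{test}$ and $x=0$. For each $i$, let the $A_{ij}$ be the transversals that Lemma~\ref{lem:test} provides for $Z_i$, and let the $R_{ij}$ be their matchings. The coverage is at most $a_2+2^{-r}k-c_rL\theta\le a-g$.

Suppose $\theta<\ell/2$. Take mode $\mathsf{read}$, let $x_i$ be an integer nearest to $\rho_i$, and choose $w$ with $\viol(x,w)=0$. For each $i$, averaging gives $u_1,\dots,u_t$ such that at most $\rho_iL$ elements of $Z_i$ begin with $(u_1,\dots,u_t)$. Set $A_{ij}=\{u_j\}$ for $j\le t$ and $A_{ij}=[s]$ for $j>t$, with the corresponding rules. By \eqref{eq:id}, the coverage is at most
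\[
a_1+\frac L2\Bigl(\frac n2+\theta\Bigr)\le a-\frac{L\ell}4\le a-g. \qedhere
\]
\end{proof}

\subsection{From Cells to Points}

As in \cite{GSW,CDP22}, we encode a set system in the coordinates, so that shortening one side of a box excludes a prescribed set of points. The additional work is to balance volumes against point counts, so that no unintended box has a larger error.

\begin{lemma}\label{lem:points}
Consider a covering instance with $M$ cells of width at most $w_0$. Let $m\ge4(16w_0+1)M$ be a multiple of $4$, and let $d=3+\sum_v|\Omega_v|$. In time polynomial in $m$ and $d$ one can construct $P\subset[0,1)^d$ with $|P|\ge m$ and the following properties.
\begin{enumerate}
\item[(a)] If $\val\ge a$, then some $m$-point subset of $P$ has $\Ds\le1/2$. It contains a set $Q_0$ of $m/2$ points such that
\begin{equation}\label{eq:Q0}
\#(Q_0\cap B)\ge m\lambda(B)-m/2\qquad\text{for every box }B .
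\end{equation}
\item[(b)] If $\val\le a-g$ with $g\ge2$, then every $Q\subset P$, of any size, satisfies
\[
\sup_B|\#(Q\cap B)-m\lambda(B)|\ge m/2+g/6 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\deg(v)$ be the number of cells that involve $v$, and put
\[
b=|\mathcal F|+k-a,\qquad \Lambda=m/4-b .
\]
Since $\Lambda\ge16w_0M$, we can choose integers $W_v\ge16\deg(v)$ with $\sum_vW_v=\Lambda$.

There is one coordinate $(v,\sigma)$ for each variable $v$ and each $\sigma\in\Omega_v$. The other three coordinates are called $*$, $\mathsf{zero}$ and $\mathsf{label}$. The \emph{height} of coordinate $*$ is $h_*=1-k/m$. The height of coordinate $(v,\sigma)$ is a rational number $h_v$, found by bisection, with
\[
\Bigl(1-\frac1{md}\Bigr)\hat h_v\le h_v\le\hat h_v,\qquad\hat h_v:=(3/4)^{W_v/\Lambda}.
\]
In particular $\prod_vh_v\ge3/4-1/m$. The population contains three kinds of \emph{low} points. They have distinct entries from $[0,1/2]$ in coordinate $\mathsf{label}$, and their other entries are zero except as listed here.
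\begin{itemize}
\item Each cell $C$ has a \emph{cell point}, with entry $h_v$ in coordinate $(v,\sigma)$ whenever $\sigma\notin C_v$. If $C$ is optional, it also has entry $h_*$ in coordinate $*$.
\item Each variable $v$ has $W_v$ \emph{anchors}, with entry $h_v$ in all the coordinates $(v,\sigma)$, $\sigma\in\Omega_v$.
\item There are $m/4-a$ \emph{ballast} points, with no further nonzero entry.
\end{itemize}
Apart from the optional cell points, there are $|\mathcal F|+\Lambda+m/4-a=m/2-k$ low points. The population also contains $m/2$ distinct \emph{top} points, all of whose entries exceed every height and $1-1/(2d)$. A box that contains a top point has volume at least $1/2$.

\emph{Proof of (a).} Let $\mathcal S$ attain $\val$. Let $Q_0$ consist of the $k$ cell points of $\mathcal S$ and the $m/2-k$ low points just counted. Once \eqref{eq:Q0} is proved, $Q_0$ together with the top points has $\Ds\le1/2$, because a box containing more than $m/2$ of these points contains a top point.

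Inequality \eqref{eq:Q0} says that $B$ excludes at most $m-m\lambda(B)$ points of $Q_0$. We may assume $\lambda(B)>1/2$, so that every side of $B$ exceeds $1/2$. Say that $B$ \emph{cuts} coordinate $*$ or $(v,\sigma)$ if its side there is at most the height. A low point is excluded exactly when it has a nonzero entry in a cut coordinate. Define
\[
(m',b',\mathcal G)=
\begin{cases}
(m,\ b,\ \mathcal F\cup\mathcal S)&\text{if $*$ is not cut},\\
(m-k,\ b-k/4,\ \mathcal F)&\text{if $*$ is cut}.
\end{cases}
\]
In both cases $\Lambda+b'=m'/4$, and every assignment lies outside at most $b'$ cells of $\mathcal G$. The latter holds because $\val\ge a$ in the first case and because $a\le3k/4$ in the second. In particular $b'\ge0$ and $\Lambda\le m'/4$.

For a set $J$ of coordinates $(v,\sigma)$, let $V(J)=\prod_{(v,\sigma)\in J}\hat h_v$. Let $e(J)$ count the anchors and the cell points of $\mathcal G$ that have a nonzero entry in $J$. If $J$ is the set of such coordinates cut by $B$, then $m\lambda(B)\le m'V(J)$, and $B$ excludes $m-m'+e(J)$ points of $Q_0$. It therefore suffices to prove
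\begin{equation}\label{eq:key}
m'V(J)+e(J)\le m'\qquad\text{whenever }V(J)>1/2 .
\end{equation}

Suppose $J$ contains two coordinates of the same variable $v$, and remove one of them. The anchors of $v$ are still counted, so $e(J)$ falls by at most $\deg(v)$. Meanwhile $m'V(J)$ rises by at least
\[
\frac{m'}2\bigl(\hat h_v^{-1}-1\bigr)\ge\frac{m'W_v}{2\Lambda}\ln\frac43\ge2W_v\ln\frac43\ge\deg(v).
\]
So we may assume that $J$ has at most one coordinate of each variable. Put $\xi=\sum_{(v,\sigma)\in J}W_v/\Lambda\in[0,1]$. Then $e(J)$ counts exactly $\xi\Lambda$ anchors. It counts at most $\xi\Lambda/16$ cell points by the choice of the $W_v$, and at most $b'$ cell points because $J$ extends to an assignment. Averaging these two bounds with weights $1-\xi$ and $\xi$ gives
\[
e(J)\le\xi\Lambda+\xi b'+\frac{\xi(1-\xi)\Lambda}{16}\le m'\Bigl(\frac\xi4+\frac{\xi(1-\xi)}{64}\Bigr).
\]
The second derivative of $(3/4)^\xi$ on $[0,1]$ is at least $\frac34\ln^2\frac43>\frac1{32}$. Comparison with its chord gives
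\[
V(J)=(3/4)^\xi\le1-\frac\xi4-\frac{\xi(1-\xi)}{64},
\]
and \eqref{eq:key} follows.

\emph{Proof of (b).} Suppose the supremum is at most $m/2+\eta$ with $\eta\ge0$. Let $n_0$ be the number of low points in $Q$, and let $\mathcal S$ be the family of optional cells whose points are in $Q$. We use three kinds of boxes, in which every side not mentioned equals $1$. None of them contains a top point.

Letting the side in coordinate $\mathsf{zero}$ tend to $0$ gives $n_0\le m/2+\eta$. The box with side $h_*$ in coordinate $*$ gives $(m-k)-(n_0-|\mathcal S|)\le m/2+\eta$. Hence $|\mathcal S|\le k+2\eta$.

For an assignment $\omega$, take the box with side $h_v$ in coordinate $(v,\omega_v)$ for every $v$. It contains no anchor, and it contains the point of a cell $C$ exactly when $\omega\in C$. Therefore
\[
\Bigl(\frac{3m}4-1\Bigr)-\Bigl(\frac m4-a+\cov(\mathcal F\cup\mathcal S,\omega)\Bigr)\le\frac m2+\eta ,
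\]
that is, $\cov(\mathcal F\cup\mathcal S,\omega)\ge a-1-\eta$. We can bring $\mathcal S$ to size $k$ by adding cells or by deleting at most $2\eta$ cells. Thus $\val\ge a-1-3\eta$, and $\eta\ge(g-1)/3\ge g/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\emph{Membership.} Call $[0,\boldsymbol x)$ and $[0,\boldsymbol x]$ \emph{critical} if each $x_j$ is $1$ or the $j$th coordinate of a point of $P_N$. For every subset of $P_N$, the star discrepancy is the largest absolute error over the critical sets \cite[Sections 2.3 and 3.2]{CDP22}. So $\OPT\le\tau$ says that there exists a subset for which all critical sets pass a polynomial-time check. This is a $\Sigma_2^p$ statement. Hardness follows from (i).

\emph{Part (i).} Choose $t\ge1$ such that $r=2t+1>1/\alpha$. Put $\kappa=(1-\alpha)/(r\alpha-1)$, so that $1+\kappa=\alpha(1+r\kappa)$. Let $s=2s_0\lceil n^\kappa\rceil$, where $s_0$ is a constant positive integer; here $s_0=1$ will do. Apply Lemma~\ref{lem:cover}. We may assume $g\ge2$, since taking disjoint copies of $\psi$ preserves both (Y) and (N). Then apply Lemma~\ref{lem:points} with $m=C_tns^r$ for a sufficiently large constant $C_t$ divisible by $4$. With constants depending only on $t$,
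\begin{equation}\label{eq:scale}
d=\Theta(ns),\qquad m/d=\Theta(s^{2t}),\qquad g/m=\Theta(s^{-t})=\Theta\bigl(\sqrt{d/m}\bigr).
\end{equation}
The choice of $\kappa$ gives $d=\Theta(m^\alpha)$. In case (Y) we have $\OPT\le1/2$, and in case (N) we have $\OPT\ge1/2+g/(6m)$.

\emph{Part (ii).} We confine the population $P$ of part (i) to a thin slab and fill the rest of the cube at random. We use the sampling theorem of Li, Long and Srinivasan \cite{LLS}, in the form given in \cite[Theorem 2.11]{HS}. Let a class of sets have VC dimension at most $D\ge1$, and let $\varepsilon,p\in(0,1/2)$. Take $n'\ge C\varepsilon^{-2}p^{-1}D\log(1/p)$ independent samples from a distribution, where $C$ is an absolute constant. With probability at least $9/10$, the number of samples in every set of the class differs from its expectation $\mu$ by at most $\varepsilon\max(\mu,pn')$. Boxes in dimension $D$ have VC dimension $D$.

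Fix an integer $\Gamma\ge\max(2,1/\gamma)$. The new instance has dimension $d+1$ and subset size $\Gamma m$. Give every point of $P$ a new first coordinate equal to $0$. Draw $n'=(\Gamma-\frac12)m$ independent uniform \emph{background} points from $[\frac1{2\Gamma},1)\times[0,1)^d$, and raise each of their first coordinates to $1/\Gamma$ if it is smaller.

In case (N), consider the boxes $[0,1/\Gamma)\times B$. They contain no background point, and $\Gamma m$ times their volume is $m\lambda(B)$. So Lemma~\ref{lem:points}(b) gives $\Gamma m\cdot\OPT\ge m/2+g/6$, whatever the background is.

In case (Y), select $Q_0$ and all the background points, which makes $\Gamma m$ points. Apply the sampling theorem with $\varepsilon=1/(2\Gamma)$ and $p=g/(6m)$. By \eqref{eq:scale} it requires $O(\Gamma^2ds^t\log s)$ samples, whereas $n'=\Theta(\Gamma ds^{2t})$. Hence it applies once $s_0$ is large in terms of $t$ and $\Gamma$. Consider a box $[0,y)\times B$ with $y>0$. Write $\nu=\#(Q_0\cap B)$, and let $E$ be the number of selected points in the box minus $\Gamma my\lambda(B)$.

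If $y\le1/\Gamma$, then $\nu-m\lambda(B)\le E\le\nu$. If $y>1/\Gamma$, raising has not changed the number of background points in the box. This number has expectation $(\Gamma y-\frac12)m\lambda(B)$ and differs from it by at most $m\lambda(B)/2+g/12$. In both cases
\[
\nu-m\lambda(B)-g/12\ \le\ E\ \le\ \nu+g/12 .
\]
By \eqref{eq:Q0} and $\nu\le m/2$, this gives $|E|\le m/2+g/12$.

To obtain a finite input, truncate the random coordinates to polynomially many binary digits before raising. Moving each coordinate by at most $\zeta$ within $[0,1)$ changes $\Ds$ by at most $(d+1)\zeta$. With enough digits, this change is at most $g/(24\Gamma m)$, and the points are distinct with probability at least $9/10$. So with probability at least $4/5$,
\[
\OPT\le\tau:=\frac{m/2+g/8}{\Gamma m}.
\]
We may take $\beta$, and hence $\tau$, rational. Since $g\le a\le m$, we have $\tau\le1/\Gamma\le\gamma$. The gap between the two cases is $g/(24\Gamma m)$, which has the required order by \eqref{eq:scale}. \qed

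\medskip
This settles the question of membership in NP left open in \cite{CDP22}: the problem is not in NP unless $\mathrm{NP}=\Sigma_2^p$. Adding more top points does not affect the proof, so the theorem also holds when $N$ exceeds any fixed power of $m$.

\section{Subset Selection via Exact Oracles}\label{sec:oracle}

We now turn Theorem~\ref{thm:hard} into a statement about evaluation budgets, and then show that its gap has the right order.

\subsection{A Lower Bound for Surrogate Methods}

\begin{definition}[Oracle Method]
An oracle method is a randomized polynomial-time algorithm that receives $P_N$ and $m$, may decide any NP question at unit cost, and returns an $m$-point subset.
\end{definition}

By binary search with the oracle, such a method can evaluate $\Ds$ exactly. In the same way, it can find a global maximizer over all $m$-point subsets of any acquisition function computable in polynomial time. So the definition covers every BO scheme that makes polynomially many evaluations and whose surrogate and acquisition values are computed in polynomial time. This includes BO-DE run to polynomially many digits, even if its hill climbing is replaced by exact maximization. The surrogate may use the coordinates of the population and the definition of $\Ds$.

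\begin{corollary}\label{cor}
Suppose the polynomial hierarchy does not collapse. Fix a rational $\alpha\in(0,1]$ and $\gamma>0$, and take $c$ and the range $d=\Theta(m^\alpha)$ from Theorem~\ref{thm:hard}(ii). No oracle method returns, with probability at least $2/3$ on every instance in this range with $\OPT\le\gamma$, a subset with
\[
\Ds(P_m)<\OPT+c\sqrt{d/m}.
\]
In particular, there is an absolute $c'>0$ such that no oracle method has approximation ratio $1+c'$ on all instances.
\end{corollary}

\begin{proof}
Suppose such a method exists. Run the reduction of Theorem~\ref{thm:hard}(ii), run the method, and evaluate its output. Accept if the value is below $\tau+g/(24\Gamma m)$, which is at least $\tau+c\sqrt{d/m}$. This never accepts in case (N), and it accepts with probability at least $4/9$ in case (Y). Hence $\Sigma_2^p\subset\mathrm{RP}^{\mathrm{NP}}\subset\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The Karp--Lipton theorem \cite{KL}, relative to an NP oracle, then collapses the hierarchy to $\Sigma_3^p$. For the last claim take $\alpha=1$, so that $\sqrt{d/m}$ is bounded below, and use $\OPT\le1$.
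\end{proof}

An oracle method can also solve any MILP of polynomial size. As usual for $\Sigma_2^p$--hard problems \cite{Woe}, it follows under the same assumption that no exact MILP formulation of subset selection can be written down in polynomial time for all dimensions. Kernel discrepancies behave differently. If the kernel and its integrals take rational values computable in polynomial time, then the decision problem lies in NP, and an oracle method finds an exact optimum.

\subsection{A Matching Algorithm}

The upper bound combines standard tools: the ellipsoid method, randomized rounding \cite{RT}, and the empirical process approach of \cite{HNWW}.

\begin{algorithm}
\caption{Relaxation and Rounding for Subset Selection}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $P_N=\{\mathbf X_i\}_{i=1}^N$ and $m$
\State Minimize $\tau\in[0,1]$ over $\mathbf p\in[0,1]^N$ with $\sum_ip_i=m$, subject to
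\Statex \qquad $\bigl|\frac1m\sum_{i:\mathbf X_i\in B}p_i-\lambda(B)\bigr|\le\tau$ for every critical set $B$
\State Put each $\mathbf X_i$ into $S$ independently with probability $p_i$
\State Add or remove arbitrary points until $m$ are selected, and \textbf{return} them
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is an oracle method. There is an absolute constant $C$ such that, for all $N$, $m$ and $d$, its output satisfies $\Ds(P_m)\le\OPT+C\sqrt{d/m}$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Each constraint of the linear program has polynomial bit length. Whether a given $(\mathbf p,\tau)$ violates some constraint is an NP question, and the oracle finds a violated one by prefix search. By the equivalence of separation and optimization \cite{GLS}, the program is solved exactly in oracle polynomial time. Its value is at most $\OPT$, since indicator vectors of subsets are allowed.

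Let $\xi_i$ indicate $\mathbf X_i\in S$. The output satisfies
\[
m\Ds(P_m)\le m\,\OPT+\sup_B\Bigl|\sum_{i:\mathbf X_i\in B}(\xi_i-p_i)\Bigr|+\bigl||S|-m\bigr| .
\]
The last term has expectation at most $\sqrt m$. For a class of VC dimension $d$, a finite set $S$ and independent uniform signs $\epsilon_i$, chaining gives $\mathbb E\sup_B|\sum_{\mathbf X_i\in S\cap B}\epsilon_i|\le C_0\sqrt{d|S|}$ with $C_0$ absolute \cite[Section 8.3]{Ver}. Critical sets cut out no subsets other than those cut out by boxes. By symmetrization, the middle term therefore has expectation at most $2C_0\,\mathbb E\sqrt{d|S|}\le2C_0\sqrt{dm}$. Markov's inequality gives the claim with $C=4(2C_0+1)$ and probability $3/4$. Simulating the $\xi_i$ with fair coins loses an exponentially small probability.
\end{proof}

\section{A Hard Example for Deep Embedding Kernels}\label{sec:example}

Corollary~\ref{cor} applies to every efficient surrogate but needs a complexity assumption. For the methods tested in \cite{Kirk}, a direct construction needs none.

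\subsection{Setup}

BO-DE sees the population through the base kernel $\exp(-\|\mathbf X_i-\mathbf X_j\|^2/2\sigma_X^2)$. For any hyperparameters, its covariance between two subsets is thus a function of the pairwise distances.

\begin{definition}[Distance-Based Method]
A distance-based method receives $m$, $d$ and the Euclidean distances $\|\mathbf X_i-\mathbf X_j\|$. It adaptively names $m$-element index sets, learns the exact star discrepancy of each, and finally returns an $m$-element index set. It may use randomness and unlimited computation.
\end{definition}

This covers BO-DE with any radial base kernel and any acquisition rule based on the posterior. It also covers the three baselines of \cite{Kirk}: BO with the double-sum kernel, greedy local swaps, and random search.

\subsection{Result}

\begin{theorem}\label{thm:example}
Let $q\ge5$ be an integer, let $m$ be a positive multiple of $2q$, and let $n\ge m$. Put $N=n+m/2$ and $d=1+9\binom nq$. For every distance-based method that makes at most $T$ evaluations, there is a population $P_N\subset[0,1)^d$ with $\OPT\le1/2$ on which the output satisfies
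\[
\Pr\Bigl[\Ds(P_m)<1-\frac2q\Bigr]\le(T+1)\Bigl(\frac{eqm}{n}\Bigr)^{m/(2q)} .
\]
\end{theorem}

The proof hides a good subset behind a plateau of the objective, as in value-oracle lower bounds for submodular optimization \cite{SF}. What has to be arranged is that the plateau is an exact star discrepancy and that the distances reveal nothing.

\begin{proof}
Let $H\subset[n]$ have $m/2$ elements. Call a $q$-element subset of $[n]$ \emph{admissible} if it contains at most one element of $H$. Put $h=1-2/m$ and
\[
\boldsymbol a=\tfrac h4(4,1,1,1,1,1,1,1,1),\qquad
\boldsymbol b=\tfrac h4(2,2,2,2,2,2,0,0,0).
\]
These vectors have the same sum and the same norm.

The population has $n$ low points, indexed by $[n]$, whose first coordinate is $0$. The other coordinates form one block of nine for each $q$-element set $U\subset[n]$. In block $U$, point $i$ equals $\boldsymbol 0$ if $i\notin U$. If $i\in U$, it equals $\boldsymbol a$ when $U$ is admissible and $\boldsymbol b$ otherwise. Add $m/2$ distinct top points on the main diagonal, chosen independently of $H$, whose entries exceed both $h$ and $1-1/(2d)$. All inner products between points, and hence all distances, are independent of $H$.

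Consider an $m$-point subset whose low points are indexed by $I$, and let $\nu=|I|\ge m/2$. We claim that its star discrepancy is
\begin{equation}\label{eq:formula}
\max\Bigl\{\frac\nu m,\ \max_{\mathcal J}\Bigl(h^{|\mathcal J|}-\frac{|I\setminus\bigcup\mathcal J|}m\Bigr)\Bigr\},
\end{equation}
where $\mathcal J$ ranges over families of admissible sets.

Letting the first side tend to $0$ gives the value $\nu/m\ge1/2$, which is also at least the term for $\mathcal J=\emptyset$. Every other term is attained by the box with side $h$ in the first coordinate of each block in $\mathcal J$ and side $1$ elsewhere. Conversely, a box containing a top point has volume at least $1/2$ and contains all the low points, so its error is at most $1/2$. Any other box contains at most $\nu$ selected points, so its error can exceed $\nu/m$ only through a shortage of points, and only if its volume exceeds $1/2$. Then all its sides exceed $1/2$, and only entries equal to $h$ can exclude a low point. Let $\mathcal J$ be the family of admissible sets whose block has first side at most $h$. The error of the box is at most the term for this $\mathcal J$. This proves \eqref{eq:formula}.

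Take $I=H$ together with all the top points. A family of $j$ admissible sets covers at most $j$ elements of $H$. The function $h^j-(m/2-j)/m$ is convex, equals $1/2$ at $j=0$, and is at most $1/e$ at $j=m/2$. Terms with $j>m/2$ are also at most $1/e$. So this subset has discrepancy $1/2$.

Now suppose $|I\cap H|\le m/(2q)$. As $\lfloor\nu/q\rfloor\ge m/(2q)$, we can split $I$ into $\lfloor\nu/q\rfloor$ admissible sets and a remainder disjoint from $H$. The remainder extends to an admissible set, because $n-|H|\ge q$. Hence, for each $j\le\lceil\nu/q\rceil$, some $j$ admissible sets cover $\min(jq,\nu)$ elements of $I$, which is the most possible. So \eqref{eq:formula} equals
\[
\Phi(\nu):=\max\Bigl\{\frac\nu m,\ \max_{0\le j\le\lceil\nu/q\rceil}\Bigl(h^j-\frac{(\nu-jq)_+}m\Bigr)\Bigr\}\ \ge\ h^{m/q}\ \ge\ 1-\frac2q ,
\]
and this value does not depend on $H$.

Choose $H$ uniformly at random. Fix the random bits of the method and run it with every query answered by $\Phi(\nu)$. This produces at most $T+1$ index sets, including the output, and none of them depends on $H$. With $j=m/(2q)$, each of them meets $H$ in at least $j$ elements with probability at most
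\[
\binom mj\Bigl(\frac m{2n}\Bigr)^j\le\Bigl(\frac{eqm}n\Bigr)^j .
\]
If none does, the true run coincides with the simulated one, and its output has discrepancy at least $1-2/q$. Averaging over the random bits shows that some $H$ satisfies the stated bound.
\end{proof}

Fix any approximation ratio below $2$, and choose $q$ so that $2-4/q$ exceeds it. Once $N/m$ is larger than a constant depending on $q$, a distance-based method needs $(N/m)^{\Omega(m)}$ evaluations to guarantee that ratio with constant probability. Exhaustive search uses at most $(eN/m)^m$, so the exponent is optimal up to a constant factor.

\section{Discussion}

When the dimension grows as a fixed power $\alpha\le1$ of $m$, and the polynomial hierarchy does not collapse, Corollary~\ref{cor} and Theorem~\ref{thm:upper} show that the best additive error an oracle method can guarantee has order $\sqrt{d/m}$. This is the error of rounding a fractional solution at random. In the worst case, no efficient surrogate with a polynomial evaluation budget improves on it by more than a constant factor.

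These are worst-case results in growing dimension, and they do not conflict with the planar experiments of \cite{Kirk}. For fixed $d$ the decision problem lies in NP, so an oracle method solves it exactly. The hard instances of Theorem~\ref{thm:hard}(ii) have an arbitrarily small constant optimum. We have not shown hardness for $\alpha<1$ when the optimum is itself of order $\sqrt{d/m}$, and the best multiplicative ratio of an oracle method remains open. Finally, the populations of Theorem~\ref{thm:example} are easy for a method that reads the coordinates. This suggests using base kernels that respect the coordinate axes when the objective is $\Ds$.

\end{document}
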